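# On the Accuracy of ε-sensitivity Analysis with a Single Scaling under Bounded Circuit Imbalance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ε-sensitivity analysis obtains ranges for all $n$ cost coefficients of a linear program from one weighted least-squares projection. Under degeneracy these ranges depend on the weights, and different coefficients call for different weights. In this paper, we study how well a single choice of weights can serve all the coefficients. The benchmark for each coefficient is the longest symmetric interval that any affine correction of the given interior solution can certify.

First, we prove a trace-norm bound on the least-squares residuals that holds for all weights. Next, using this bound, we construct one diagonal scaling that comes within a factor $O(\kappa^8\log^6 n)$ of the benchmark for every cost coefficient. Here $\kappa$ is the circuit imbalance of the constraint matrix, which is 1 for totally unimodular matrices. No nondegeneracy or centrality is assumed. The construction uses $n$ auxiliary linear programs and at most $2n$ singular value decompositions. In contrast, the usual interior-point scaling can lose a factor of order $\sqrt n$ when $\kappa=1$, and for some matrices of unrestricted imbalance every scaling does.

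**Keywords:** Linear programming, Sensitivity analysis, Interior-point method, Degeneracy, Circuit imbalance

## 1. INTRODUCTION

A sensitivity report tells the user of a linear program how far each coefficient may move before the solution has to be revised. For a nondegenerate problem, the whole report is read from one basis matrix. For a degenerate problem, different optimal bases give different reports, as Jansen, de Jong, Roos, and Terlaky [11] emphasized. The optimal partition approach of Adler and Monteiro [1] removes this ambiguity, but it treats each coefficient by separate linear programs.

Kim, Park, and Park [13] proposed ε-sensitivity analysis, which replaces the basis matrix by the matrix $AD^2A^T$ of an interior-point method. Park, Kim, and Park [15] related its limiting ranges to those of an optimal basis when the limit is primal or dual nondegenerate. They also showed by an example that this relationship can fail when the limit is both primal and dual degenerate. Yıldırım and Todd [19, 20] compared closely related interior-point bounds with symmetrized optimal partition bounds. They obtained asymptotic agreement under nondegeneracy and under a special kind of degeneracy, and a weaker relationship in general.

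These studies take the scaling $D$ from the interior-point iterate. However, any positive diagonal matrix gives valid ranges, and so we may ask whether some single matrix $AD^2A^T$ is nearly best for all the coefficients. A comparison of the Euclidean and maximum norms gives a loss of at most $\sqrt n$ relative to the best affine correction for each coefficient.

Much more is known for networks. Building on the localization theorem of Schild, Rao, and Srivastava [17], Goranci *et al.* [8] showed that a convex combination of electrical flows is an oblivious routing with polylogarithmic competitive ratio. Goranci, Henzinger, Räcke, and Sricharan [9] recently obtained the optimal ratio $O(\log n)$ with a single electrical flow, and extended the result to $\ell_p$-norms. For node–arc incidence matrices this is stronger than what we prove, because it covers all directions of perturbation. We know of no comparable published bound for general constraint matrices in terms of their subdeterminants or their circuit imbalance $\kappa$, the condition measure of [4, 5].

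The purpose of this paper is to prove such a bound for changes of single coefficients. We show that for every interior solution there is one scaling $D$ with

$$\frac{g_k}{O(\kappa^8\log^6 n)}\ \le\ \rho_k(D)\ \le\ g_k\qquad(k=1,\dots,n).$$

Here $\rho_k(D)$ is the half-length of the largest symmetric interval that ε-sensitivity analysis certifies for the $k$-th cost, and $g_k$ is the largest such half-length for any affine correction. The loss is therefore polylogarithmic for all totally unimodular matrices, and for all integer matrices with bounded subdeterminants. The proof uses neither a graph structure nor a matroid decomposition theorem.

The paper is organized as follows. Section 2 gives the definitions. Section 3 proves a bound on least-squares residuals that is independent of the scaling. Section 4 constructs the scaling, and also treats right-hand sides and simultaneous changes. Section 5 gives the comparison with optimal bases and three examples, and Section 6 concludes.

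## 2. ε-SENSITIVITY ANALYSIS AND CIRCUIT IMBALANCE

Consider the pair of linear programs

$$(P):\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D):\ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. We assume that no unit vector $e_k$ lies in the row space of $A$. Otherwise $x_k$ is fixed by the equations and can be eliminated. Absolute values of vectors and inequalities between vectors are componentwise.

A feasible triple $(\bar x,\bar y,\bar s)$ is *ε-optimal* if $\bar x^T\bar s\le\epsilon$, and *interior* if $\bar x,\bar s>0$. Fix an ε-optimal interior solution and put $S=\operatorname{diag}(\bar s)$. For a positive diagonal matrix $D$, let

$$F_D=I-A^T(AD^2A^T)^{-1}AD^2 .$$

Thus $F_De_k$ is the vector of the form $e_k-A^Ty$ that minimizes $\|D(e_k-A^Ty)\|_2$. When $c_k$ changes by $\theta$, ε-sensitivity analysis keeps $\bar x$ and takes

$$\hat y=\bar y+\theta(AD^2A^T)^{-1}AD^2e_k,\qquad \hat s=\bar s+\theta F_De_k .$$

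The original method uses $D^2=\operatorname{diag}(\bar x_j/\bar s_j)$. As in the simplified formula of [15], we take its characteristic region to be the set of $\theta$ for which $\hat s\ge0$.

**Definition 1. (radius)** *The radius of ε-sensitivity analysis for $c_k$ with scaling $D$ is*
$$\rho_k(D)=1/\|S^{-1}F_De_k\|_\infty .$$

This is the largest $t$ such that $[-t,t]$ lies in the characteristic region. On this interval $0\le\hat s\le2\bar s$. Hence no complementarity product is more than doubled, and $(\bar x,\hat y,\hat s)$ is $2\epsilon$-optimal for the perturbed problem.

**Definition 2. (best radius)** *The best radius for $c_k$ is*
$$g_k=\max\{t:\ |te_k-A^Ty|\le\bar s\ \text{ for some }y\}.$$

Equivalently, $g_k$ is the largest $t$ for which some affine path through $(\bar y,\bar s)$ is dual feasible for all $|\theta|\le t$. The path may be chosen separately for each $k$. In particular, $\rho_k(D)\le g_k$ for every $D$.

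For $s\ge0$, write $\|x\|_s=\sum_js_j|x_j|$, and call $s(U)=\sum_{j\in U}s_j$ the *length* of an index set $U$. Linear programming duality gives

$$g_k=\min\{\|x\|_{\bar s}:\ Ax=0,\ x_k=1\}.\tag{1}$$

**Definition 3. (circuit imbalance)** *A nonzero vector of a subspace $V$ is elementary if its support is minimal among the nonzero vectors of $V$. Its support is then a circuit of $V$. The circuit imbalance $\kappa(V)$ is the largest ratio $|z_i/z_j|$ of nonzero entries of an elementary vector $z$. We put $\kappa(\{0\})=1$ and $\kappa(A)=\kappa(\ker A)$.*

We use the following known facts (see [4, 5]).

* **(F1)** Every $x\in V$ is a sum of elementary vectors $z$ with $\operatorname{supp}z\subseteq\operatorname{supp}x$ and $z_jx_j\ge0$ for all $j$. Such a sum is called *conformal*. It involves no cancellation, so $|x_j|$ and $\|x\|_s$ are the sums of the corresponding quantities for its terms.
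* **(F2)** $\kappa(V^\perp)=\kappa(V)$. Moreover, $\kappa$ does not increase when some coordinates are required to be zero, or when $V$ is projected onto a subset of the coordinates.
* **(F3)** If $A$ is an integer matrix, then $\kappa(A)$ is at most the largest absolute value of a subdeterminant of $A$.

## 3. A BOUND ON LEAST-SQUARES RESIDUALS THAT IS INDEPENDENT OF THE SCALING

The analysis in [15] rests on Stewart's theorem [18] that $F_D$ is bounded independently of $D$. We need a bound of the same kind in the trace norm, with column $k$ multiplied by $g_k$. The trace norm $\|B\|_*$ is the sum of the singular values of $B$, and it satisfies

$$\|B\|_*\le\sqrt{\operatorname{rank}B}\;\|B\|_F .\tag{2}$$

Throughout this section, $n\ge2$, $W\subseteq\mathbb R^n$ is any subspace with $\kappa(W)\le\kappa$, and $s\ge0$. In agreement with (1), we put $g_k=\min\{\|x\|_s:x\in W,\ x_k=1\}$. Let

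$$q=\lceil32\kappa^4\ln(4n)\rceil,\qquad \Gamma=2\lceil q\ln(2n)\rceil+2 .$$

Lemmas 1 and 2 relate dimension to the lengths of circuits. Lemma 3 uses them to limit the cancellation between vectors of $W$, and Theorem 4 turns this into the trace-norm bound.

The proof of Lemma 1 counts the nearly shortest circuits, removes them, and repeats at twice the length. This scheme appears in Fenner, Gurjar, and Thierauf [7]. Gurjar, Thierauf, and Vishnoi [10] carried it out for totally unimodular matrices by means of Seymour's decomposition. Here the count is obtained by Maurey's sampling argument [16].

**Lemma 1.** *Let $V$ be a subspace on at most $n$ coordinates, with $\kappa(V)\le\kappa$. Let the coordinates have nonnegative lengths $s_j$ with sum $\sigma$. If every circuit of $V$ has length at least $h>0$, then $\dim V\le\Gamma\sigma/h$.*

**Proof.** We may assume $V\ne\{0\}$, so that $\sigma\ge h$. An elementary vector $z$ satisfies $|z_k|\le\kappa\|z\|_s/h$ for every $k$. By (F1), so does every vector of $V$. By the Hahn–Banach theorem, there are numbers $y_{kj}$ with $|y_{kj}|\le\kappa/h$ and

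$$x_k=\sum_jy_{kj}s_jx_j\qquad\text{for all }x\in V .$$

Let $C$ be a circuit of length less than $2h$, and let $z$ be an elementary vector on $C$ with $\|z\|_s=1$. Then $\|z\|_\infty>1/(2h)$, and hence $|z_k|>1/(2\kappa h)$ for every $k\in C$.

Draw $j_1,\dots,j_q$ independently with probabilities $s_j|z_j|$, and put

$$\tilde z_k=\frac1q\sum_{a=1}^qy_{kj_a}\operatorname{sign}(z_{j_a}).$$

The mean of $\tilde z_k$ is $z_k$. By Hoeffding's inequality,

$$\Pr\Big\{|\tilde z_k-z_k|\ge\frac1{4\kappa h}\Big\}\le2\exp\Big(-\frac q{32\kappa^4}\Big)\le\frac1{2n}.$$

Therefore $C=\{k:|\tilde z_k|>1/(4\kappa h)\}$ for some outcome. Since $\tilde z$ is determined by $q$ indices and $q$ signs, at most $(2n)^q$ circuits have length less than $2h$.

Now draw $t=\lfloor q\ln(2n)\,\sigma/h\rfloor+1$ coordinates independently with probabilities $s_j/\sigma$. A given circuit is missed with probability at most $e^{-th/\sigma}<(2n)^{-q}$. Thus some set $H$ with $|H|\le t\le\Gamma\sigma/(2h)$ meets every circuit of length less than $2h$.

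The subspace $V'=\{x\in V:x_H=0\}$ has codimension at most $|H|$ in $V$. Its circuits are the circuits of $V$ that avoid $H$, so they have length at least $2h$. We repeat the argument with $2h,4h,\dots$ until the subspace is zero. This gives $\dim V\le(\Gamma\sigma/h)(\frac12+\frac14+\cdots)$. □

**Lemma 2.** *For index sets $K$ and $U$, let $V=\{x_K:\ x\in W,\ \operatorname{supp}x\subseteq U\}\subseteq\mathbb R^K$.*

*(i) If every circuit of $W$ that meets $K$ has length at least $h>0$, then $\dim V\le\Gamma s(U)/h$.*

*(ii) Suppose that for every nonempty $T\subseteq K$ with $|T|\le2\Gamma$, some vector of $V$ has exactly one nonzero entry in $T$. Then $\dim V\ge|K|/2$.*

**Proof.** (i) Choose a minimal set $U'\subseteq U$ that gives the same $V$, and put $W'=\{x\in W:\operatorname{supp}x\subseteq U'\}$. Suppose that a nonzero $z\in W'$ had $z_K=0$. By subtracting multiples of $z$, we could remove an index of $\operatorname{supp}z$ from $U'$ without changing $V$. Hence every circuit of $W'$ meets $K$. Lemma 1 applied to $W'$ on the coordinates $U'$ gives the result.

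(ii) A vector with exactly one nonzero entry in $T$ is not orthogonal to any vector with support $T$. Thus every circuit of $V^\perp\subseteq\mathbb R^K$ has more than $2\Gamma$ elements. By (F2), $\kappa(V^\perp)\le\kappa$. Lemma 1 with unit lengths gives $\dim V^\perp\le|K|/2$. □

A vector of $W$ with $|x_k|=1/g_k$ has $\|x\|_s\ge1$. The next lemma shows that many such requirements cannot all be met at a cost that grows only like the square root of their number. The random sets in its proof play the role of a superimposed code [12]. Put

$$\ell=2\Gamma,\qquad N=\lceil7\ell\ln(4n)\rceil,\qquad L=1+\log_2(4\kappa^2n),\qquad \Theta=\frac{8\Gamma\kappa^2NL}{\sqrt\ell}.$$

Then $\Theta=O(\kappa^8\log^4n\,\log(\kappa n))$.

**Lemma 3.** *Let $\Delta\ge n^{-1/2}$, and let $K$ be a set of indices with $0<g_k<\infty$. Suppose that for every $R\subseteq K$ there is $x^R\in W$ with*

$$|x^R_k|=1/g_k\ \ (k\in R),\qquad x^R_k=0\ \ (k\in K\setminus R),\qquad \|x^R\|_s\le\sqrt{|R|}/\Delta .$$

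*Then $|K|\le\Theta^2/\Delta^2$.*

**Proof.** Divide $K$ into the classes $K_i=\{k\in K:2^i\le g_k<2^{i+1}\}$, and consider only those integers $i$ for which $K_i\neq\emptyset$. If $z$ is elementary and $z_k\ne0$, then $g_k\le\|z\|_s/|z_k|\le\kappa\,s(\operatorname{supp}z)$. Therefore,

$$\text{every circuit that meets }K_i\text{ has length at least }2^i/\kappa .\tag{3}$$

We construct sets $U_i$ by $N$ independent trials. In one trial, form $R$ by including each element of $K$ independently with probability $1/\ell$. Write $x^R=\sum_za_zz$ as a conformal sum with $a_z>0$ and $\|z\|_\infty=1$. Since all nonzero entries of $z$ have absolute value at least $1/\kappa$,

$$\sum_za_z\,s(\operatorname{supp}z)\le\kappa\|x^R\|_s\le\kappa n .\tag{4}$$

Call $z$ *$i$-admissible* if $2^i/\kappa\le s(\operatorname{supp}z)\le4\kappa n2^i$. For each $i$, select each $i$-admissible $z$ independently with probability $\min\{1,2^{i+1}a_z\}$. Let $U_i$ be the union of the supports selected for $i$ in all the trials, and put

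$$V_i=\{x_{K_i}:\ x\in W,\ \operatorname{supp}x\subseteq U_i\}.$$

First, we bound the lengths of the sets $U_i$. Each $z$ is admissible for at most $L$ values of $i$. By (4) and $\mathbb E\sqrt{|R|}\le\sqrt{|K|/\ell}$,

$$\mathbb E\sum_i2^{-i}s(U_i)\le2NL\kappa\sqrt{|K|/\ell}\,/\Delta .\tag{5}$$

Next, we bound the dimensions of the spaces $V_i$ from below. Fix a trial, its set $R$, and an index $k\in R\cap K_i$. We have $\sum_za_z|z_k|=1/g_k>2^{-i-1}$. By (4), the terms of length greater than $4\kappa n2^i$ have total coefficient at most $2^{-i-2}$. By (3), all the other terms with $z_k\ne0$ are $i$-admissible, and their total coefficient is at least $2^{-i-2}$. Hence one of them is selected with probability at least $1-e^{-1/2}$. By conformality, it vanishes on $K\setminus R$.

Let $T\subseteq K_i$ have $\tau$ elements, where $1\le\tau\le\ell$. In one trial,

$$\Pr\{|R\cap T|=1\}=\frac\tau\ell\Big(1-\frac1\ell\Big)^{\tau-1}\ge\frac\tau{e\ell}.$$

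Since $(1-e^{-1/2})/e>1/7$, the trial supplies a vector of $V_i$ with exactly one nonzero entry in $T$ with probability at least $\tau/(7\ell)$. All $N$ trials fail to do so with probability at most $(4n)^{-\tau}$. The probability that this happens for some $i$ and $T$ is at most $\sum_{\tau\ge1}n^\tau(4n)^{-\tau}=1/3$.

By Markov's inequality, there is therefore an outcome in which every $V_i$ satisfies the hypothesis of Lemma 2(ii), and the sum in (5) is at most twice the bound given there. For this outcome, Lemma 2 and (3) give

$$\frac{|K|}2\le\sum_i\dim V_i\le\Gamma\kappa\sum_i2^{-i}s(U_i)\le\frac{4\Gamma\kappa^2NL}{\Delta}\sqrt{\frac{|K|}\ell}.$$

Thus $\Delta\sqrt{|K|}\le\Theta$. □

We can now prove the trace-norm bound. Let

$$\alpha=\min\big\{\sqrt{\dim W},\ 2\Theta\log_2n\big\}.\tag{6}$$

Then $\alpha=O(\kappa^8\log^6n)$ with an absolute constant. This follows from the second term when $\kappa\le n$, and from the first when $\kappa>n$.

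**Theorem 4.** *Let $J$ be a linear map from a Euclidean space into $W$ such that $\|J\lambda\|_s\le\|\lambda\|_2$ for all $\lambda$. Let $E$ be a set of indices with $0<g_k<\infty$, and put $r_k=g_kJ^Te_k$ for $k\in E$. If $p\ge0$ and $\sum_{k\in E}p_k=1$, then the matrix $B$ with columns $\sqrt{p_k}\,r_k$ satisfies $\|B\|_*\le\alpha$.*

**Proof.** We have $|r_k^T\lambda|=g_k|(J\lambda)_k|\le\|J\lambda\|_s\le\|\lambda\|_2$, so $\|r_k\|_2\le1$. Since $\operatorname{rank}B\le\dim W$, inequality (2) gives the first bound in (6).

Let $\Delta\ge n^{-1/2}$. We claim that all the $r_k$ lie within distance $\Delta$ of one subspace of dimension at most $\Theta^2/\Delta^2$.

For $K\subseteq E$, let $\operatorname{vol}(K)$ be the $|K|$-dimensional volume of the parallelepiped generated by $\{r_k:k\in K\}$, with $\operatorname{vol}(\emptyset)=1$. Choose $K$ to maximize $\operatorname{vol}(K)/\Delta^{|K|}$. Adding an index does not increase this ratio, so every $r_k$ is within distance $\Delta$ of the span of the chosen vectors. Removing an index does not increase it either, so each chosen vector is at distance at least $\Delta$ from the span of the others.

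Consequently, there are vectors $\lambda_k$ with $\|\lambda_k\|_2\le1/\Delta$ and $r_j^T\lambda_k=\delta_{jk}$ for $j,k\in K$. For $R\subseteq K$, averaging over signs shows that some choice of signs gives $\|\sum_{k\in R}\pm\lambda_k\|_2\le\sqrt{|R|}/\Delta$. The vectors $x^R=J\sum_{k\in R}\pm\lambda_k$ satisfy the hypothesis of Lemma 3, and the claim follows.

Let $t_0=\lfloor\frac12\log_2n\rfloor$. Apply the claim with $\Delta=2^{-1},\dots,2^{-t_0}$. Let $P_t$ be the orthogonal projection onto the sum of the first $t$ subspaces obtained, with $P_0=0$. Then

$$\operatorname{rank}P_t\le\tfrac43\,4^t\Theta^2,\qquad\|(I-P_t)B\|_F\le2^{-t}\qquad(0\le t\le t_0).$$

By (2), $\|(P_t-P_{t-1})B\|_*\le4\Theta/\sqrt3$ for $1\le t\le t_0$, and $\|(I-P_{t_0})B\|_*\le\sqrt n\,2^{-t_0}\le2$. Therefore,

$$\|B\|_*\le\frac{4\Theta t_0}{\sqrt3}+2\le2\Theta\log_2n .\qquad\square$$

## 4. A SINGLE SCALING FOR ALL THE COEFFICIENTS

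Theorem 4 holds for every scaling, but it controls the residuals only on average. In this section, we choose the scaling so that every entry is controlled.

Let $\mathcal L\subseteq\mathbb R^n$ be a subspace, and let $Z^0\in\mathbb R^{n\times t}$ with $t\le n$. For $w>0$, let $Z(w)$ be the matrix such that $Z(w)\xi$ minimizes $\sum_jw_jz_j^2$ over $z\in Z^0\xi+\mathcal L$, for every $\xi$. For $p>0$, take a singular value decomposition

$$B(w,p)=\operatorname{diag}(\sqrt w)\,Z(w)\operatorname{diag}(\sqrt p)=P\Sigma Q^T$$

in which only the positive singular values are kept. Put

$$u_j=\Sigma^{1/2}P^Te_j/\sqrt{w_j},\qquad v_k=\Sigma^{1/2}Q^Te_k/\sqrt{p_k},$$

so that $Z(w)_{jk}=u_j^Tv_k$. We call $\|u_j\|_2^2$ the *score* of $w_j$, and $\|v_k\|_2^2$ the score of $p_k$. Write $M=\sum_jw_j+\sum_kp_k$.

**Doubling procedure.** Start with all $w_j$ and $p_k$ equal to 1. While $M<2(n+t)$, compute the scores and double a weight with the largest score. Among the pairs $(w,p)$ whose scores were computed, return one whose largest score is smallest.

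The connection between weighted trace norms and factorizations of this form is standard; see [14]. Raising the weights of large residuals to increase a potential follows the pattern of [3].

**Lemma 5.** *Suppose that $\|B(w,p)\|_*\le\alpha(\sum_jw_j)^{1/2}(\sum_kp_k)^{1/2}$ for all $w,p>0$. Then the doubling procedure computes at most $2n$ singular value decompositions. It returns integer weights between 1 and $2n$ whose scores are all at most $5\alpha$.*

**Proof.** Each step increases $M$ by at least 1, and every examined pair has $M<2(n+t)$. This gives the bounds on the number of steps and on the weights.

Let $C$ be positive semidefinite and $ff^T\preceq C$. On the range of $C$, the derivative of $\operatorname{tr}(C+\tau ff^T)^{1/2}$ with respect to $\tau$ is $\frac12f^T(C+\tau ff^T)^{-1/2}f$. For $0\le\tau\le\frac12$ we have $C+\tau ff^T\preceq\frac32C$, and the inverse square root reverses the semidefinite order. Since $\frac14\sqrt{2/3}>\frac15$, integration gives

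$$\operatorname{tr}\big(C+\tfrac12ff^T\big)^{1/2}\ge\operatorname{tr}C^{1/2}+\tfrac15f^TC^{-1/2}f .\tag{7}$$

Suppose that $w_j$ is doubled, and denote the new weights and matrix by $w'$ and $B'$. Let $z=Z(w)\xi$ and $\eta\in\mathcal L$. Since $\sum_iw_iz_i\eta_i=0$,

$$\sum_iw_i'(z_i+\eta_i)^2\ \ge\ \sum_iw_iz_i^2+w_j\big(\eta_j^2+(z_j+\eta_j)^2\big)\ \ge\ \sum_iw_iz_i^2+\tfrac12w_jz_j^2 .$$

Hence $B'^TB'\succeq C+\frac12ff^T$, where $C=B^TB$ and $f=B^Te_j$. Here $ff^T\preceq C$ and $f^TC^{-1/2}f=w_j\|u_j\|_2^2$.

If instead $p_k$ is doubled, then $B'B'^T=C+ff^T$, where $C=BB^T$ and $f=Be_k$. Here $ff^T\preceq C$ and $f^TC^{-1/2}f=p_k\|v_k\|_2^2$.

In either case, (7) shows that $\|B\|_*$ increases by at least one fifth of the score times the increase in $M$. If every examined pair had a score greater than $5\alpha$, then at termination we would have

$$\|B\|_*>\alpha(M-n-t)\ge\alpha M/2 .$$

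This contradicts the hypothesis, because $(\sum_jw_j)^{1/2}(\sum_kp_k)^{1/2}\le M/2$. □

The following is our main result. Let $G=\operatorname{diag}(g_1,\dots,g_n)$.

**Theorem 6.** *Let $(\bar x,\bar y,\bar s)$ be an ε-optimal interior solution, and let $\kappa=\kappa(A)$. Put $\gamma=5\alpha$, where $\alpha$ is given by (6) for $W=\ker A$, so that*

$$\gamma=O(\kappa^8\log^6n)\qquad\text{and}\qquad\gamma\le5\sqrt{n-m}.$$

*Then there are integers $1\le w_j\le2n$ such that $D=\operatorname{diag}(\sqrt{w_j}/\bar s_j)$ satisfies*

$$g_k/\gamma\le\rho_k(D)\le g_k\qquad\text{for every }k .$$

*Moreover, $(S^{-1}F_DG)_{jk}=u_j^Tv_k$ for vectors with $\|u_j\|_2^2\le\gamma$ and $\|v_k\|_2^2\le\gamma$. Given the numbers $g_k$, the weights are found by the doubling procedure, without knowledge of $\kappa$.*

**Proof.** Take $Z^0=S^{-1}G$, and let $\mathcal L$ be the range of $S^{-1}A^T$. For $D=\operatorname{diag}(\sqrt{w_j}/\bar s_j)$ we have

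$$Z(w)=S^{-1}F_DG,\qquad B(w,p)=DF_DG\operatorname{diag}(\sqrt p).$$

We verify the hypothesis of Lemma 5. By homogeneity, we may assume that $\sum_jw_j=\sum_kp_k=1$. The matrix $\Pi=DF_DD^{-1}$ is the orthogonal projection onto $\ker(AD)$. Thus $J=D\Pi$ maps into $\ker A$, and

$$\|J\lambda\|_{\bar s}=\sum_j\sqrt{w_j}\,|(\Pi\lambda)_j|\le\|\lambda\|_2 .$$

Since $g_kJ^Te_k=g_k\Pi De_k=g_kDF_De_k$, Theorem 4 gives $\|B(w,p)\|_*\le\alpha$.

Lemma 5 now supplies the weights and the factorization. In particular, every entry of $S^{-1}F_DG$ has absolute value at most $\gamma$, which means that $g_k/\rho_k(D)\le\gamma$ for every $k$. □

The matrix $Z(w)$ does not change when the columns of $A$ and the corresponding slacks are multiplied by positive numbers. Hence $\kappa(A)$ may be replaced by the circuit imbalance of any positive column rescaling of $A$.

The same argument applies to the right-hand sides, in general with a different scaling. Let $X=\operatorname{diag}(\bar x)$. When $b_i$ changes by $\theta$, the corrected solution is $\hat x=\bar x+\theta D^2A^T(AD^2A^T)^{-1}e_i$. The radius and the best radius are

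$$\rho_i'(D)=\frac1{\|X^{-1}D^2A^T(AD^2A^T)^{-1}e_i\|_\infty},\qquad g_i'=\max\{t:\ Az=te_i\text{ for some }z\text{ with }|z|\le\bar x\}.$$

**Theorem 7.** *Let $\kappa'=\kappa([A\ \ I])$. There is a positive diagonal matrix $D$ such that*

$$\frac{g_i'}{O(\kappa'^{\,8}\log^6n)}\le\rho_i'(D)\le g_i'\qquad\text{for every }i .$$

**Proof.** The upper bound follows from the definitions. Let $W=\{(A^Ty,y):y\in\mathbb R^m\}\subseteq\mathbb R^{n+m}$ and $s=(\bar x,0)$. By (F2), $\kappa(W)=\kappa'$. By duality, $g_i'=\min\{\|A^Ty\|_{\bar x}:y_i=1\}$. This is the number $g_{n+i}$ of Section 3, and it is positive and finite.

Take $\mathcal L=\ker(AX)$, and let column $i$ of $Z^0$ be any solution of $AXz=g_i'e_i$. With $D=\operatorname{diag}(\bar x_j/\sqrt{w_j})$, column $i$ of $Z(w)$ is $g_i'X^{-1}D^2A^T(AD^2A^T)^{-1}e_i$.

Assume that $\sum_jw_j=\sum_ip_i=1$, and define $J\lambda=(A^Ty,y)$ with $y=(AD^2A^T)^{-1}AD\lambda$. Since $DA^Ty$ is an orthogonal projection of $\lambda$,

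$$\|J\lambda\|_s=\sum_j\sqrt{w_j}\,|(DA^Ty)_j|\le\|\lambda\|_2 .$$

Column $i$ of $B(w,p)$ equals $\sqrt{p_i}\,g_i'J^Te_{n+i}$. Theorem 4, applied on $n+m\le2n$ coordinates, gives the hypothesis of Lemma 5. The result follows as in Theorem 6. □

The factorization in Theorem 6 also gives information on simultaneous changes. For a set $K$ of $t$ costs, consider the box $\prod_{k\in K}[-g_k,g_k]$ formed by their best individual ranges. The classical 100% rule [2] accepts the changes with $\sum_k|\theta_k|/g_k\le1$. These occupy a fraction $1/t!$ of the box, which is a loss of order $t$ per coordinate. The next corollary replaces this by a loss that does not grow with $t$.

**Corollary 8.** *Let $D$ and $\gamma$ be as in Theorem 6. For every set $K$ of $t\ge1$ indices, the points $\theta$ of the box with $|F_D\sum_{k\in K}\theta_ke_k|\le\bar s$ occupy at least a fraction $\big(4\gamma\sqrt{\ln(8n)}\big)^{-t}$ of its volume.*

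**Proof.** Rescale the factorization so that $\|v_k\|_2\le1$ and $\|u_j\|_2\le\gamma$. Let $V$ be the matrix with rows $v_k^T$ for $k\in K$, and put $\theta_k=g_k\xi_k$. The set in question is defined by the at most $2n$ conditions $|\xi_k|\le1$ and $|u_j^TV^T\xi|\le1$.

Let $C=I+VV^T$. By Hadamard's inequality, $\det C\le2^t$. Let $\xi$ be a centered Gaussian vector with covariance $\sigma^2C^{-1}$, where $\sigma=1/(\gamma\sqrt{2\ln(8n)})$. Since $C^{-1}\preceq I$, $V^TC^{-1}V\preceq I$ and $\gamma\ge1$, each of the linear forms above has variance at most $\sigma^2\gamma^2$. Each condition therefore fails with probability at most $1/(4n)$, and the set has probability at least $1/2$.

The density of $\xi$ is at most $(\pi\sigma^2)^{-t/2}$. Hence the set has volume at least $\frac12(\sqrt\pi\,\sigma)^t$. Dividing by $2^t$ gives the result. □

## 5. THE RELATIONSHIP WITH OPTIMAL BASES AND THE LIMITS OF A SINGLE SCALING

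Under primal and dual degeneracy, several optimal bases may belong to the same optimal solution, and their characteristic regions may differ [15]. With the scaling of Theorem 6, ε-sensitivity analysis can be compared with all of them at once.

**Corollary 9.** *Let feasible interior solutions $(\bar x^\nu,\bar y^\nu,\bar s^\nu)$ converge to an optimal solution $(x^*,y^*,s^*)$. Let $\rho_k^\nu$ be the radii at the $\nu$-th solution for the scaling of Theorem 6.*

*(i) If the characteristic region for $c_k$ of some optimal basis associated with $(x^*,y^*,s^*)$ contains $[-t,t]$, then $\liminf_\nu\rho_k^\nu\ge t/\gamma$.*

*(ii) If $|\theta|<\limsup_\nu\rho_k^\nu$, then $x^*$ is optimal for the cost $c+\theta e_k$.*

**Proof.** (i) The basis gives a vector $\pi$ such that $s^*\pm t(e_k-A^T\pi)\ge0$. For every $0<\delta<1$, we have $\bar s^\nu\ge(1-\delta)s^*$ for all large $\nu$. The best radius at $\bar s^\nu$ is then at least $(1-\delta)t$. Theorem 6 gives the result, since $\gamma$ does not depend on $\nu$.

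(ii) Along a subsequence, $\bar x^\nu$ is within $2(\bar x^\nu)^T\bar s^\nu$ of the optimal value of the perturbed problem. This quantity tends to zero. □

We now give three examples. In each of them $b=0$, $c=\mathbf 1$ and $A\mathbf 1=0$, where $\mathbf 1$ is the vector of ones. Thus $(\mu\mathbf 1,0,\mathbf 1)$ lies on the central path for every $\mu>0$, and the usual scaling is a multiple of $I$.

The first example, $(LP1)$, shows that the scaling has to be changed. For odd $a\ge3$, join two nodes by one arc $k$ and by $a$ internally disjoint paths of $a$ arcs each. Direct half of these $a+1$ connections each way. Let $A$ be the node–arc incidence matrix with one row deleted, so that $\kappa=1$ and $n=a^2+1$. By (1), $g_k=a+1$.

If the potential difference between the two nodes is $\delta$, the smallest sum of squared residuals for the perturbation $e_k$ is $(1-\delta)^2+\delta^2$. Thus the usual scaling gives $\delta=1/2$ and $\rho_k=2$.

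The other two examples apply to every scaling. Since $F_D$ is a projection of rank $n-m$, some diagonal entry of $F_D$ is at least $(n-m)/n$. Therefore, when $\bar s=\mathbf 1$ and $m\le n/2$,

$$\min_k\rho_k(D)\le2\qquad\text{for every }D .\tag{8}$$

For $(LP2)$, take a connected 4-regular graph with $n$ edges and girth $\Omega(\log n)$, which exists by [6]. Give it an Eulerian orientation, and form $A$ as in $(LP1)$. By (1) and (F1), every $g_k$ is at least the girth. By (8), a logarithmic loss is unavoidable even when $\kappa=1$.

For $(LP3)$, let $H$ be a Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$, and let $a$ be its order. Then $H$ has entries $\pm1$, $H^TH=aI$ and $H\mathbf 1=\sqrt a\,\mathbf 1$. Take $A=[\sqrt a\,I\ \ {-H}]$, so that $n=2a$. If $(u,v)\in\ker A$, then $\sqrt a\,u=Hv$ and $\sqrt a\,v=H^Tu$. Hence

$$\sqrt a\,\|u\|_\infty\le\|v\|_1,\qquad \sqrt a\,\|v\|_\infty\le\|u\|_1 .$$

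By (1), every $g_k$ is at least $1+\sqrt a$. By (8), the bound $5\sqrt{n-m}$ of Theorem 6 has the correct order when $\kappa$ is unrestricted.

**Table 1.** The loss in the three examples

| problem | circuit imbalance | scaling | $\max_k g_k/\rho_k(D)$ |
|---|---|---|---|
| $(LP1)$ | 1 | usual | at least $\sqrt n/2$ |
| $(LP2)$ | 1 | any | $\Omega(\log n)$ |
| $(LP3)$ | unrestricted | any | at least $\sqrt{n/8}$ |

## 6. CONCLUSION

In this paper, we showed that the accuracy attainable by ε-sensitivity analysis is controlled by the circuit imbalance of the constraint matrix, however degenerate the problem is. One scaling gives every cost coefficient a symmetric range within a factor $O(\kappa^8\log^6n)$ of the best affine correction for that coefficient. A second scaling does the same for the right-hand sides, with the imbalance of $[A\ \ I]$ in place of $\kappa$.

The result has two limits. The best radius can be smaller than the distance to the nearer end of the optimal partition interval, because the best corrections for an increase and for a decrease need not be opposite. Also, the construction uses the values $g_k$, so it encodes a report in $n$ small integer weights but does not speed up its first computation.

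It remains open whether a scaling of this quality can be found at the cost of a few least-squares problems. We also do not know the correct exponents of $\kappa$ and $\log n$, or whether one scaling can serve all directions of perturbation under bounded circuit imbalance, as it does for networks.
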